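\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\rf}{\mathbf{f}_N}
\newcommand{\limf}{\mathfrak{f}}
\newcommand{\Info}{\mathbf{I}}
\newcommand{\liminfo}{\mathscr{I}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\id}{\mathbb{I}}
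\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{First Order Algorithms Make Predictable Progress\\ on a Deterministic Limit Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a smooth isotropic Gaussian random function on $\R^N$, seen through $o(N)$ adaptive gradient evaluations in a ball, is asymptotically a rotated copy of one explicit deterministic function on a Hilbert space. This strengthens the `predictable progress' theorem of Benning and Döring in three ways. For gradient span algorithms, both non-degeneracy assumptions disappear and deviations become exponentially unlikely. For smooth kernels, the theorem extends to all Lipschitz algorithms, including Adam and Shampoo with noisy gradients. And for these algorithms it comes with a rate, which covers bounded runs of order $\log N$ steps. This order is optimal. As an application we compute the best limiting value that a first order optimizer can reach on a stationary isotropic function.
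\end{abstract}

\tableofcontents

\section{Introduction}

Two training runs of a large model that differ only in their random initialization tend to produce nearly the same cost curve. \citet{BD} call this `\textbf{predictable progress}' and prove it when the cost is an isotropic Gaussian random function (GRF) $\rf\colon\R^N\to\R$. Along the iterates $X_0,\dots,X_n$ of a gradient span algorithm, the function values and the inner products of the gradients converge in probability as $N\to\infty$.

Their theorem requires $(\rf,\nabla\rf)$ to have a strictly positive definite covariance, which fails for every polynomial kernel. It requires each step to use the newest gradient. It has no rate and treats only a fixed number of steps. Finally, it excludes the preconditioned methods that dominate practice. These restrictions are posed there as open problems, and preconditioning is ranked as the hardest of them.

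We remove them by taking the limit of the \emph{function} instead of the limit of each algorithm. Informally, we prove the following.

\begin{quote}
\textbf{For every isotropic GRF there is a deterministic function $F$ on a Hilbert space such that whatever a first order algorithm observes of $\rf$ is, up to a rotation and a small error, an observation of $F$. To predict an optimizer, run it on $F$.}
\end{quote}

The function is
\[
F(x)=\mu\bigl(\tfrac{\|x\|^2}2\bigr)+\ip{x}{J\Psi(x)},
\]
where $\mu$ is the mean, $\Psi$ is the feature map of a derivative of the covariance kernel, and $J$ is an isometry that acts as a shift. For smooth kernels the error after $n$ evaluations in a ball is of order $\sqrt{n/N}$, with no regularity assumption on the algorithm (Theorem~\ref{thm:limit}). From this we deduce predictable progress for all gradient span algorithms with continuous prefactors and for all Lipschitz algorithms (Theorem~\ref{thm:main}). For the latter the error is at most $K^{n+1}\sqrt{\log N/N}$ with high probability.

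\paragraph*{Related work}

The closest work is \citet{BD}. We adopt its setting and its idea of splitting each gradient along a previsible subspace. We know of no other limit theorem for optimizers on general isotropic GRFs.

Much more is known when the randomness is a \textbf{Gaussian matrix}. Conditioning on past iterates goes back to \citet{Bolthausen} and \citet{BM}, and \citet{BMN} allow non-separable Lipschitz updates. \citet{Reeves} gives non-asymptotic bounds for such updates over logarithmically many steps. They depend on the condition number of the limiting covariance. Further finite sample results are due to \citet{CCPV}, who also explain the logarithmic barrier for matrices, and to \citet{Bosch}. \citet{LW} reach polynomially many steps for particular message passing algorithms. As in that paper and in \citet{Reeves}, we complete the innovations to independent Gaussian vectors. \citet{YL} treat entrywise optimizers such as Adam for wide networks. These results concern a different model, since the gradient of a general GRF is not generated by finitely many matrices.

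For \textbf{spin glasses}, that is for dot product kernels, the limiting equations of Langevin dynamics are those of \citet{CK}, proved by \citet{BDG}. \citet{AMS} prove state evolution for entrywise message passing. The last term in our formula \eqref{eq:grad} for $\nabla F$ is the memory, or Onsager, term of this literature. The best value that stable algorithms reach on spin glasses is known from \citet{Subag}, \citet{AMS} and \citet{HS}. Corollary~\ref{cor:best} is a stationary counterpart of their threshold, and its construction by orthogonal increments follows the first two of these papers.

For quadratic kernels, $F$ reduces to a classical object of \textbf{random matrix theory}. It is the limit of the tridiagonal form of a Gaussian matrix \citep{Trotter}, which is also the shift model of a semicircular variable \citep{VDN}. Theorem~\ref{thm:limit} can be read as a non-linear tridiagonalization.

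\paragraph*{Organisation of the article}

Section~\ref{sec:setting} defines the algorithms, the random functions and $F$, and states the results. Section~\ref{sec:horizon} shows that the logarithmic horizon cannot be improved. Section~\ref{sec:proof} contains a sketch followed by the proofs, and Section~\ref{sec:outlook} lists what remains open. The appendices treat Adam and Shampoo, the infimum of $F$, and a matrix lemma.

\section{Setting and main results}\label{sec:setting}

All Hilbert spaces are real and separable. Isometries are linear and need not be onto. We write $P_V$ for the orthogonal projection onto $V$, and $V\ominus W$ for $V\cap W^\perp$.

\subsection{The class of optimization algorithms}

For a function $f$ and points $x_0,\dots,x_n$, the \emph{information} $I_n$ is the vector of the values $f(x_k)$ and of all inner products among the vectors $x_k,\nabla f(x_k)$, $k\le n$. It contains the information vector of \citet{BD}. For a run on $\rf$ we write $X_k$ and $\Info_n$.

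\begin{definition}[Algorithms]\label{def:alg}
Let $\filt_{-1}$ be a $\sigma$-algebra independent of $\rf$. Let $\filt_k$ be generated by $\filt_{-1}$ and by $\rf(X_l),\nabla\rf(X_l)$ for $l\le k$. A \emph{first order algorithm} is any sequence of $\filt_{k-1}$-measurable points $X_k\in\R^N$. We single out two classes.
\begin{enumerate}[label=(\roman*)]
\item A \emph{gradient span algorithm} selects
\[
x_k=h_k^{(x)}x_0+\sum_{l<k}h^{(g)}_{k,l}\nabla f(x_l),
\]
where the prefactors $h_k$ are measurable functions of $I_{k-1}$. It can be run in any Hilbert space.
\item An \emph{$L$-Lipschitz algorithm}, $L\ge1$, has independent seeds $\omega_0,\omega_1,\dots\sim\normal(0,\id/N)$ and selects
\[
x_k=A_k\bigl((\omega_l)_{l\le k},\,(f(x_l),\nabla f(x_l))_{l<k}\bigr)\in\R^N.
\]
The maps $A_k$ may depend on $N$. They satisfy $\|A_k(0)\|\le L^{k+1}$ and are $L^{k-l+1}$-Lipschitz in each argument with index $l$.
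\end{enumerate}
\end{definition}

\begin{example}[Adam and Shampoo]\label{ex:adam}
Fix $\lambda,\sigma\ge0$, $\eta,\varepsilon_0>0$ and a weight decay $\tau\in[0,1]$. Both methods start at $x_0=\lambda\omega_0$, receive noisy gradients $G_l=\nabla f(x_l)+\sigma\omega_{l+1}$, and set $x_{k+1}=(1-\tau)x_k-\eta d_k$. We scale them so that $\|d_k\|$ is of order one.

\emph{Adam} \citep{KB}, with $0\le\beta_1<\sqrt{\beta_2}<1$, puts $\bar G_l=\sqrt N G_l$ and uses entrywise
\[
d_k=\frac1{\sqrt N}\,\frac{\sum_{l\le k}\alpha^{(1)}_{kl}\bar G_l}{\bigl(\sum_{l\le k}\alpha^{(2)}_{kl}\bar G_l^2\bigr)^{1/2}+\varepsilon_0},
\qquad
\alpha^{(i)}_{kl}=\frac{(1-\beta_i)\beta_i^{k-l}}{1-\beta_i^{k+1}}.
\]
\emph{Shampoo} \citep{GKS} identifies $\R^N$ with $\R^{p\times q}$, puts $\bar G_l=\sqrt p\,G_l$ and uses
\[
d_k=\frac1{\sqrt p}\Bigl(\varepsilon_0\id+\sum_{l\le k}\bar G_l\bar G_l^T\Bigr)^{-1/4}\bar G_k\Bigl(\varepsilon_0\id+\sum_{l\le k}\bar G_l^T\bar G_l\Bigr)^{-1/4}.
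\]
We assume that $p/q$ converges in $(0,\infty)$ as $N=pq\to\infty$.
\end{example}

\subsection{The class of random function distributions}

Let $\mu\colon[0,\infty)\to\R$, and let $\kappa$ be a real function on $D=\{\lambda\in\R_{\ge0}^2\times\R:|\lambda_3|\le2\sqrt{\lambda_1\lambda_2}\}$. Subscripts of $\kappa$ denote partial derivatives. For vectors $x,y$ we abbreviate
\[
\mu(x)=\mu\bigl(\tfrac{\|x\|^2}2\bigr),\qquad
\kappa(x,y)=\kappa\bigl(\tfrac{\|x\|^2}2,\tfrac{\|y\|^2}2,\ip xy\bigr),
\]
and likewise for $\mu'$, $\kappa_3$ and the other derivatives. We assume that $\kappa$ is \emph{valid in all dimensions}, meaning that it is a covariance kernel on every $\R^N$. Throughout, $\rf$ is Gaussian with
\[
\E[\rf(x)]=\mu(x),\qquad \mathrm{Cov}(\rf(x),\rf(y))=\tfrac1N\kappa(x,y).
\]
It is \emph{stationary} if $\mu$ is constant and $\kappa(x,y)=C(\|x-y\|^2/2)$.

\begin{assumption}[Sufficiently smooth]\label{ass:weak}
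The derivatives $\mu'$, $\kappa_1,\kappa_2,\kappa_3$ and $\kappa_{12},\kappa_{13},\kappa_{23},\kappa_{33}$ exist and are continuous, and $\rf$ has continuously differentiable paths.
\end{assumption}

This is the regularity under which \citet{BD} work, and it is in force from now on. Some of our statements need more.

\begin{assumption}[Very smooth]\label{ass:strong}
In addition, $\mu$ is $C^2$ on $[0,\infty)$ and $\kappa$ is $C^5$ on $D$.
\end{assumption}

\subsection{The limit function}

The function $\kappa_3(x,y)$ is itself a continuous covariance kernel on every Hilbert space (Section~\ref{sec:cov}). Let $\cK$ be its reproducing kernel Hilbert space and $\Psi(x)=\kappa_3(\cdot,x)$ its feature map, so that
\[
\ip{\Psi(x)}{\Psi(y)}=\kappa_3(x,y),\qquad \psi(x)=\ip{\psi}{\Psi(x)}\quad(\psi\in\cK).
\]
For a subspace $V$, let $\cK_V$ be the closed span of $\Psi(V)$.

\begin{definition}[Limit function]\label{def:F}
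Let $H$ be a Hilbert space with closed subspaces $H_0\subset H_1\subset\cdots$ whose union is dense. Assume that $H_0$ and all $H_{m+1}\ominus H_m$ are infinite dimensional. Put $\cK_m=\cK_{H_m}$ and $\cK_{-1}=\{0\}$. Choose an isometry $J\colon\cK\to H$ with
\begin{equation}\label{eq:shift}
J(\cK_m\ominus\cK_{m-1})\subseteq H_{m+1}\ominus H_m\qquad(m\ge0).
\end{equation}
The \emph{limit function} is $F(x)=\mu(x)+\ip{x}{J\Psi(x)}$.
\end{definition}

Such a $J$ exists, because by continuity of $\Psi$ the space $\cK$ is the orthogonal sum of the separable spaces $\cK_m\ominus\cK_{m-1}$. Its range is orthogonal to $H_0$. By Lemma~\ref{lem:regular}, $F$ is differentiable at the points of every $H_m$.

Gradient span algorithms can be run on any realization of $F$. Algorithms that look at coordinates need a realization that has coordinates.

\begin{definition}[Gaussian realization]\label{def:gauss}
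On an auxiliary probability space take independent $\normal(0,\id/N)$ vectors $\omega'_j$ and $\gamma_{m,i}$ in $\R^N$, for $j,m,i\ge0$. Let $H$ consist of their square integrable $\R^N$-valued functions, with inner product $\E\ip xy$. Let $H_m$ consist of the functions of $\omega'$ and $(\gamma_{l,i})_{l<m,\,i\ge0}$. Let $J$ send an orthonormal basis of $\cK_m\ominus\cK_{m-1}$ to $\gamma_{m,0},\gamma_{m,1},\dots$. A Lipschitz algorithm is \emph{run on $F$} by applying $A_k$ pointwise on the auxiliary space, with seeds $\omega'$.
\end{definition}

In this realization the vectors $J\psi$ are jointly Gaussian and independent of $\omega'$, with cross-covariances $\ip{\psi}{\psi'}\id/N$. The information of a run on $F$ consists of values of $F$ and inner products in $H$, so it is deterministic.

\subsection{Main result: predictable progress beyond the gradient span}

We begin with the consequence that is easiest to read.

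\begin{corollary}[Predictable progress, Adam and Shampoo]\label{cor:adam}
Under Assumption~\ref{ass:strong}, run Adam or Shampoo on $\rf$. There are deterministic vectors $\liminfo_n$, independent of $N$, such that for all $n$ and $\epsilon>0$ there is $c>0$ with
\[
\Pr\bigl(\|\Info_n-\liminfo_n\|_\infty>\epsilon\bigr)\le e^{-cN}\qquad\text{for all large }N.
\]
For Adam with $\tau>0$ there is moreover $c'>0$ such that, for large $N$ and $n=\lfloor c'\log N\rfloor$, we have $\|\Info_n-\liminfo_n\|_\infty\le N^{-1/4}$ with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lipschitz} both methods are Lipschitz algorithms with bounded steps $d_k$. So Theorem~\ref{thm:main}(b) below applies, and we take $t$ to be a small multiple of $N$. By Lemma~\ref{lem:converge} the vector $\liminfo^N_n$ converges for Shampoo and does not depend on $N$ for Adam. If $\tau>0$, the iterates are bounded uniformly in $n$, and we take $t=\log N$ and $c'=1/(5\log K)$.
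\end{proof}

\begin{theorem}[Predictable progress, general case]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Run a gradient span algorithm on $\rf$ from an independent point $X_0$ with $\|X_0\|=\lambda$. Let $\liminfo_n$ be the information of its run on $F$ from a point $x_0\in H_0$ with $\|x_0\|=\lambda$. Assume that $h_k$ is continuous at $\liminfo_{k-1}$ for $1\le k\le n$. Then for every $\epsilon>0$ there is $c>0$ such that
\[
\Pr\bigl(\|\Info_n-\liminfo_n\|_\infty>\epsilon\bigr)\le e^{-cN}\qquad\text{for all large }N.
\]
\item Under Assumption~\ref{ass:strong}, for all $L,R\ge1$ there is $K=K(\mu,\kappa,L,R)\ge2$ with the following property. Let $N\ge3$ and $n\ge0$. Consider an $L$-Lipschitz algorithm whose run on $F$ has information $\liminfo_n^N$ and satisfies $\|x_k\|\le R$ for $k\le n$. If $t\ge\log N$ and $K^{n+1}\sqrt{t/N}\le1$, then
\[
\Pr\Bigl(\|\Info_n-\liminfo^N_n\|_\infty>K^{n+1}\sqrt{t/N}\Bigr)\le e^{-t}.
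\]
\end{enumerate}
\end{theorem}

Part (a) contains the main theorem of \citet{BD}. It needs neither strict positive definiteness nor $h^{(g)}_{k,k-1}\ne0$. By the Borel--Cantelli lemma, the convergence is almost sure under any coupling of the dimensions. The constant in (b) does not involve the spectrum of any covariance matrix.

Both parts rest on the next theorem, which asks nothing of the algorithm.

\begin{theorem}[The random function is a rotated limit function]\label{thm:limit}
Let $X_0,\dots,X_n$ be generated by any first order algorithm, let $N\ge2n+2$, and let $b_0\in H_0$ be a unit vector. There is a random isometry $U\colon\R^N\to H$ with $UX_0=\|X_0\|b_0$ and $UX_k\in H_k$ such that the errors
\[
\err_k=|\rf(X_k)-F(UX_k)|+\|U\nabla\rf(X_k)-\nabla F(UX_k)\|
\]
satisfy each of the following bounds with probability at least $1-e^{-t}$, for every $t\ge1$.
\begin{enumerate}[label=(\alph*)]
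\item For all $k\le n$, $\ \err_k\le\beta(\|X_k\|)\,(n+1)\sqrt{t/N}$. The function $\beta$ is non-decreasing, depends only on $\kappa$, and is constant in the stationary case.
\item Under Assumption~\ref{ass:strong} and for fixed $R$, all $k\le n$ with $\|X_k\|\le R$ satisfy $\err_k\le c(\kappa,R)\sqrt{(n+t)/N}$.
\end{enumerate}
\end{theorem}

Since all algorithms see the same $F$, the search for the best optimizer, also proposed by \citet{BD}, becomes a deterministic problem.

\begin{corollary}[The best limiting value]\label{cor:best}
Let $\rf$ be stationary and put
\[
\limf_*=\mu-\int_0^\infty\sqrt{C''(r)}\,dr\in[-\infty,\mu].
\]
Then $\limf_*$ is the infimum of $\lim_{N\to\infty}\rf(X_n)$ over all $n$ and all gradient span algorithms with constant prefactors. Conversely, for $a<\limf_*$, every first order algorithm with $n=o(\sqrt N)$ steps satisfies $\Pr(\min_{k\le n}\rf(X_k)\le a)\to0$. Under Assumption~\ref{ass:strong} this holds for $n=o(N)$ if the iterates stay in a fixed ball.
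\end{corollary}

\begin{proof}
Proposition~\ref{prop:inf} shows that $\inf F=\limf_*$ and that such gradient span algorithms approach this infimum. Now apply Theorem~\ref{thm:main}(a) for the first claim. For the others apply Theorem~\ref{thm:limit} with $t\to\infty$ slowly.
\end{proof}

For the centered GRF with $C(r)=e^{-r}$, which is simulated in \citet{BD}, this gives $\limf_*=-2$.

\begin{remark}[Explicit evolution formula]\label{rem:explicit}
If $J^*x=\sum_lr_l\Psi(y_l)$ is a finite sum, then by Lemma~\ref{lem:regular}
\begin{equation}\label{eq:grad}
\begin{aligned}
F(x)&=\mu(x)+\sum_lr_l\,\kappa_3(x,y_l),\\
\nabla F(x)&=\mu'(x)x+J\Psi(x)+\sum_lr_l\bigl(\kappa_{13}(x,y_l)\,x+\kappa_{33}(x,y_l)\,y_l\bigr).
\end{aligned}
\end{equation}
Consider a gradient span algorithm started at $x_0\in H_0$ and put $z_l=J\Psi(x_l)$. Induction with \eqref{eq:grad} gives
\begin{equation}\label{eq:span}
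\Span\{x_0,\nabla F(x_0),\dots,\nabla F(x_{k-1})\}=\Span\{x_0,z_0,\dots,z_{k-1}\}\subseteq H_k.
\end{equation}
It therefore suffices to store coefficients with respect to $x_0,z_0,z_1,\dots$. Their inner products are $\ip{x_0}{z_l}=0$ and $\ip{z_k}{z_l}=\kappa_3(x_k,x_l)$. In particular $\liminfo_n$ does not depend on the choices made in Definition~\ref{def:F}. No matrix is inverted. Apart from evaluating the prefactors, $n$ steps cost $\bigO(n^3)$ operations, compared with $\bigO(n^6)$ in \citet{BD}.
\end{remark}

\section{A discussion of the time horizon}\label{sec:horizon}

Theorem~\ref{thm:limit} is informative for $o(N)$ steps, but Theorem~\ref{thm:main}(b) only for $\bigO(\log N)$ steps. The reason is that an algorithm may amplify a small error by a constant factor in each step. This already happens for gradient descent.

\begin{proposition}[The logarithmic horizon is optimal]
There are $\mu,\kappa$ satisfying Assumption~\ref{ass:strong} for which gradient descent has a bounded run on $F$, while for $N=4^n\to\infty$ no deterministic sequence approximates $\rf(X_n)$ in probability.
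\end{proposition}

\begin{proof}
Let $\kappa(x,y)=\ip xy$, so that $\rf(x)=\mu(x)+\ip\zeta x$ with $\zeta\sim\normal(0,\id/N)$. Choose a smooth $\mu$ with $\mu(s^2/2)=2s-s^2/2$ for $s\in[\frac12,\frac32]$. Start at $X_0=0$ with learning rate $1$, and put $a=\|\zeta\|-1$. Then $X_k=-s_k\zeta/\|\zeta\|$, where $s_1=1+a$ and $s_{k+1}-1=2(s_k-1)+a$ as long as $|s_k-1|\le\frac12$. If $2^n|a|\le\frac12$, this gives
\[
s_n-1=(2^n-1)a,\qquad \rf(X_n)=\tfrac12-\tfrac12(s_n-1)^2-as_n.
\]
Since $J\Psi$ is a constant unit vector, the run on $F$ is the case $a=0$ and is bounded. For $N=4^n$, however, $2^na$ converges in law to $Y\sim\normal(0,\frac12)$. On $\{|Y|<\frac12\}$ the limit of $\rf(X_n)$ is the non-constant variable $(1-Y^2)/2$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:limit}}\label{sec:proof}

\subsection{Sketch of the proof}

\subsubsection*{Idea 1: Track the posterior mean as a function}

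The posterior mean of $\rf$ interpolates all values and gradients seen so far. An algorithm therefore cannot tell the two apart. We follow the posterior mean in the reproducing kernel Hilbert space of $\kappa$. There, conditioning is an orthogonal projection and needs no invertibility.

\subsubsection*{Idea 2: Each evaluation adds one product}

Up to a remainder from a space of dimension $\bigO(k)$, the $k$-th evaluation adds the function $x\mapsto\ip{e_k}{\Psi(x)}\ip{\zeta_k}{x}$ to the posterior mean. Here $e_0,e_1,\dots$ is the Gram--Schmidt sequence of $\Psi(X_0),\Psi(X_1),\dots$, and the $\zeta_k$ are orthogonal vectors of length close to one. So $e_k\mapsto\zeta_k$ is nearly an isometry. It plays the role of $J$.

\subsubsection*{Idea 3: Choose the coupling anew in every step}

Adam does not commute with rotations. We therefore compare it with the Gaussian realization, driven by vectors close to the $\zeta_k$. The natural coupling uses Cholesky factors, which are unstable near singular matrices. Instead we prove concentration for \emph{all} square roots of the limiting covariance at once, and select a suitable one in each induction step.

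\subsection{Covariances of derivatives and regularity of the limit function}\label{sec:cov}

Let $\cR$ be the reproducing kernel Hilbert space of $\kappa(x,y)$ and $\Phi(x)=\kappa(\cdot,x)$. Let $\cR_V$ be the closed span of $\Phi(V)$. We use the same symbols over $\R^N$ and over $H$. An isometry $U$ defined on $V$ induces isometries $U_*$ on $\cR_V$ and on $\cK_V$ by $U_*\Phi(x)=\Phi(Ux)$ and $U_*\Psi(x)=\Psi(Ux)$.

If a kernel on $\R^d$ has continuous mixed derivatives $\partial_{x_i}\partial_{y_i}$, then its feature map has continuous partial derivatives \citep[Lemma~4.34]{SC}. Applied on finite dimensional subspaces, this yields directional derivatives $D\Phi(x)v$. By the chain rule,
\begin{equation}\label{eq:cov}
\begin{aligned}
\ip{D\Phi(x)v}{D\Phi(y)w}=\kappa_3\ip vw&+\kappa_{12}\ip xv\ip yw+\kappa_{13}\ip xv\ip xw\\
&+\kappa_{23}\ip yv\ip yw+\kappa_{33}\ip yv\ip xw,
\end{aligned}
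\end{equation}
with all derivatives taken at $(x,y)$. This bilinear form $M(x,y)$ is continuous in operator norm, and
\[
\|(D\Phi(x)-D\Phi(y))v\|^2=\bigl(M(x,x)-M(x,y)-M(y,x)+M(y,y)\bigr)[v,v].
\]
Hence $\Phi$ is continuously Fréchet differentiable. Taking for $v=w$ a unit vector orthogonal to finitely many given points shows that $\kappa_3$ is a covariance kernel.

Under Assumption~\ref{ass:strong} the same argument applies to $\Psi$. For both feature maps the double difference above is then $\bigO(\|x-y\|^2)$. Thus $\Phi,\Psi,D\Phi,D\Psi$ are bounded and Lipschitz on balls, with constants that do not depend on the dimension.

For $\psi\in\cK$ and a vector $v$, write $\psi\cdot v$ for the function $x\mapsto\psi(x)\ip vx$.

\begin{lemma}[Products]\label{lem:product}
Let $V$ be a closed subspace, $\psi,\psi'\in\cK_V$ and $v,v'\perp V$. Then $\psi\cdot v\in\cR\ominus\cR_V$ and
\[
\ip{\psi\cdot v}{\psi'\cdot v'}=\ip{\psi}{\psi'}\ip{v}{v'}.
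\]
For $y,w\in V$ we have $D\Phi(y)v=\Psi(y)\cdot v$ and $D\Phi(y)w\in\cR_V$.
\end{lemma}

\begin{proof}
The function $D\Phi(y)v$ is $x\mapsto\kappa_2(x,y)\ip yv+\kappa_3(x,y)\ip xv$, and $\ip yv=0$. So it equals $\Psi(y)\cdot v$. For finite combinations $\psi,\psi'$ of such $\Psi(y)$, the product formula is \eqref{eq:cov}. It extends to $\cK_V$ because norm convergence implies pointwise convergence. The function $\psi\cdot v$ vanishes on $V$ and is thus orthogonal to $\cR_V$. Finally, $D\Phi(y)w$ is a limit of difference quotients in $\cR_V$.
\end{proof}

\begin{lemma}[Regularity of $F$]\label{lem:regular}
The function $F$ is continuous. It is differentiable at every point of $H_k$, and the restriction of $\nabla F$ to $H_k$ is continuous. Formula \eqref{eq:grad} holds. Under Assumption~\ref{ass:strong}, for all $x\in H$,
\begin{equation}\label{eq:grad2}
\nabla F(x)=\mu'(x)x+J\Psi(x)+D\Psi(x)^*J^*x.
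\end{equation}
\end{lemma}

\begin{proof}
Continuity and \eqref{eq:grad2} are immediate. For \eqref{eq:grad}, write
\[
\ip{x+v}{J\Psi(x+v)}=\ip{v}{J\Psi(x+v)}+\sum_lr_l\kappa_3(x+v,y_l).
\]
The first term is $\ip v{J\Psi(x)}+o(\|v\|)$, and the chain rule applies to the second.

The remaining claim needs care, since $\Psi$ need not be differentiable. Let $Q_m$ project onto $\cK_m\ominus\cK_{m-1}$ and put $F_m(x)=\ip{x}{JQ_m\Psi(x)}$. By Lemma~\ref{lem:product}, $\psi\otimes v\mapsto\psi\cdot v$ is an isometry from the Hilbert tensor product $\cK_m\otimes H_m^\perp$ into $\cR$. Its adjoint sends $\Phi(x)$ to
\[
\Theta(x)=P_{\cK_m}\Psi(x)\otimes P_{H_m^\perp}x,
\]
so $\Theta$ is $C^1$. By \eqref{eq:shift} we have $F_m=\ell\circ\Theta$, where $\ell(\psi\otimes v)=\ip v{JQ_m\psi}$. The functional $\ell$ is linear on tensors $A$ of finite rank, and the singular value decomposition gives $|\ell(A)|\le\sqrt{\operatorname{rank}A}\,\|A\|$. Now $D\Theta(x)v$ has rank at most two, being a limit of such tensors. Hence
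\[
\Theta(x+v)-\Theta(x)-D\Theta(x)v\qquad\text{and}\qquad D\Theta(x)v-D\Theta(y)v
\]
have rank at most four. It follows that $F_m$ is $C^1$ on $H$.

Let $x\in H_k$ and $Q=\id-P_{\cK_k}$. The range of $JQ$ is orthogonal to $x$, and $Q\Psi(x)=0$. Thus
\[
F(y)-\mu(y)-\sum_{m\le k}F_m(y)=\ip{y-x}{JQ(\Psi(y)-\Psi(x))}=o(\|y-x\|).
\]
So on $H_k$ the gradient of $F$ is that of the $C^1$ function $\mu+\sum_{m\le k}F_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:prooflimit}

It suffices to obtain failure probabilities of the form $ce^{-t}$ with a universal $c$, because $t\ge1$ may be replaced by a constant multiple.

\paragraph*{Step 1: The posterior mean.}
Let $E_{-1}=\{0\}$ and
\[
E_k=\Span\{\Phi(X_l),D\Phi(X_l)v:l\le k,\ v\in\R^N\}\subseteq\cR.
\]
This space is $\filt_{k-1}$-measurable. We claim that there are $\filt_k$-measurable $\bfm_k\in E_k$, with $\bfm_{-1}=0$, such that
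\begin{itemize}
\item given $\filt_{k-1}$, $\sqrt N(\bfm_k-\bfm_{k-1})$ is a standard Gaussian vector of $E_k\ominus E_{k-1}$;
\item given $\filt_k$, the residual $\rf-\mu-\bfm_k$ is a centered Gaussian function with covariance $\frac1N\ip{P_{E_k^\perp}\Phi(x)}{\Phi(y)}$.
\end{itemize}
The second statement holds for $k=-1$. Assume it for $k-1$. Since $C^1(\R^N)$ is Polish, we may work under a regular conditional law given $\filt_{k-1}$, where $X_k$ is constant. The new observations are then finitely many fixed linear functionals of a Gaussian residual. They are represented by $P_{E_{k-1}^\perp}\Phi(X_k)$ and $P_{E_{k-1}^\perp}D\Phi(X_k)v$, which span $E_k\ominus E_{k-1}$. Passing to an orthonormal basis of this space makes them independent $\normal(0,1/N)$ variables. Let these be the coordinates of $\bfm_k-\bfm_{k-1}$. Ordinary Gaussian conditioning now gives both statements for $k$.

At $X_0,\dots,X_n$, the value and the gradient of the last residual have conditional variance zero. Therefore, almost surely,
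\begin{equation}\label{eq:interpolate}
\rf\text{ and }\mu+\bfm_n\text{ have the same values and gradients at }X_0,\dots,X_n.
\end{equation}

\paragraph*{Step 2: Splitting the increments.}
Let $e_0,\dots,e_n\in\cK$ be the Gram--Schmidt sequence of $\Psi(X_0),\dots,\Psi(X_n)$. We set $e_k=0$ if $\Psi(X_k)$ lies in the span of its predecessors.

We define $\filt_{k-1}$-measurable subspaces $V_k\ni X_0,\dots,X_k$ of dimension at most $2k+1$, starting with $V_0=\Span\{X_0\}$. Given $V_k$, Lemma~\ref{lem:product} shows for $j\in\{k-1,k\}$ that
\[
E_j=\Span\{\Phi(X_l),D\Phi(X_l)w:l\le j,\ w\in V_k\}\ \oplus\ \bigoplus_{l\le j}e_l\cdot V_k^\perp,
\]
and that the first summand lies in $\cR_{V_k}$. Consequently
\[
E_k\ominus E_{k-1}=W_k\oplus e_k\cdot V_k^\perp,\qquad W_k\subseteq\cR_{V_k},\qquad\dim W_k\le2k+2.
\]
Accordingly we write
\[
\bfm_k-\bfm_{k-1}=\bfw_k+e_k\cdot\zeta_k,
\]
with $\zeta_k=0$ if $e_k=0$. Given $\filt_{k-1}$, the vector $\sqrt N\bfw_k$ is standard Gaussian in $W_k$. If $e_k\ne0$, then $\sqrt N\zeta_k$ is conditionally standard Gaussian in $V_k^\perp\neq\{0\}$. We continue with $V_{k+1}=V_k+\Span\{\zeta_k,X_{k+1}\}$, where $X_{n+1}:=0$.

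For $e_k\ne0$ put $u_k=\zeta_k/\|\zeta_k\|$ and $s_k=\|\zeta_k\|-1$. Otherwise put $u_k=0$ and $s_k=0$. The non-zero $u_k$ are orthonormal, since $u_k\in V_{k+1}\ominus V_k$. Define
\[
J_N\psi=\sum_{k\le n}\ip{e_k}{\psi}u_k.
\]

\paragraph*{Step 3: The rotation.}
Extend $b_0$ to an orthonormal sequence $b_0,b_1,\dots$ in $H_0$. Choose an orthonormal basis of $\R^N$ by successively extending bases of $V_0\subseteq\dots\subseteq V_{n+1}$. We start with $X_0/\|X_0\|$ if $X_0\ne0$, include every non-zero $u_k$, and keep the basis of $V_k$ measurable with respect to $\filt_{k-1}$.

Define $U$ along this basis. A vector $u_k$ is sent to $JU_*e_k$. This uses $U$ only on $V_k$, because $e_k\in\cK_{V_k}$. Every other basis vector is sent to the first unused $b_i$. The images are orthonormal, since the non-zero $e_k$ are orthonormal and the range of $J$ is orthogonal to $H_0$. So $U$ is an isometry, and $UV_k\subseteq H_k$ follows inductively from $J\cK_k\subseteq H_{k+1}$.

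Checking on the basis gives $J^*U=U_*J_N^*$. Hence
\begin{equation}\label{eq:pullback}
F(Ux)=\mu(x)+\ip{x}{J_N\Psi(x)}=\mu(x)+\sum_{k\le n}(e_k\cdot u_k)(x)\qquad(x\in\R^N).
\end{equation}
Moreover $J\Psi(UX_k)=UJ_N\Psi(X_k)$, and $J^*UX_k$ is a combination of the $\Psi(UX_l)$. By \eqref{eq:grad}, $\nabla F(UX_k)$ thus lies in the range of $U$ and equals $U\nabla(F\circ U)(X_k)$. Together with \eqref{eq:interpolate} we obtain
\begin{equation}\label{eq:Delta}
\err_k=|\Delta(X_k)|+\|\nabla\Delta(X_k)\|,\qquad
\Delta=\bfw+\sum_{l\le n}s_l\,e_l\cdot u_l,\qquad\bfw=\sum_{l\le n}\bfw_l.
\end{equation}

\paragraph*{Step 4: Proof of (a).}
The norm of a standard Gaussian vector in $\R^m$ has mean in $[\sqrt{m-1},\sqrt m]$. Conditional Gaussian concentration and a union bound therefore give, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:s}
\max_{k\le n}|s_k|\le\frac{2n+2}N+\sqrt{\frac{2(t+\log(n+1))}N}\le c\sqrt{\frac{n+t}N}.
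\end{equation}
The spaces $W_k$ are orthogonal, and their dimensions sum to at most $(n+1)(n+2)$. Successive conditioning yields $\E\exp(N\|\bfw\|^2/4)\le2^{(n+1)(n+2)/2}$. By Markov's inequality and \eqref{eq:s}, with probability at least $1-3e^{-t}$,
\[
\|\Delta\|^2=\|\bfw\|^2+\sum_{l\le n}s_l^2\le c(n+1)^2t/N.
\]
Finally $\err_k\le(\|\Phi(X_k)\|+\|D\Phi(X_k)\|)\,\|\Delta\|$. By \eqref{eq:cov} the prefactor is bounded on balls, uniformly in $N$. In the stationary case it equals $\sqrt{C(0)}+\sqrt{-C'(0)}$.

\paragraph*{Step 5: Proof of (b).}
The second part of $\Delta$ has the form $\ip{x}{S\Psi(x)}$, where $S$ has operator norm $\max_l|s_l|$. Its value and gradient on the ball are thus controlled by \eqref{eq:s}.

For $\bfw$, put $d=2n+1$. Let $\iota\colon\R^d\to\R^N$ send the standard basis to the first $d$ basis vectors from Step 3. Its range contains $V_n$. The spaces $\iota_*^{-1}W_k$ are mutually orthogonal subspaces of the deterministic space $\cR$ over $\R^d$. The $k$-th of them is $\filt_{k-1}$-measurable, since $W_k\subseteq\cR_{V_k}$ and the basis of $V_k$ is.

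Fix $\varphi$ in $\cR$ over $\R^d$. Given $\filt_{k-1}$, the variable $\ip{\bfw_k}{\iota_*\varphi}$ is centered Gaussian with variance $\|P_{\iota_*^{-1}W_k}\varphi\|^2/N$. These variances sum to at most $\|\varphi\|^2/N$, so
\[
\E\exp\ip{\bfw}{\iota_*\varphi}\le\exp\bigl(\|\varphi\|^2/(2N)\bigr).
\]
The linear process $\varphi\mapsto\ip{\bfw}{\iota_*\varphi}$ is therefore sub-Gaussian. For a set $\mathcal T\ni0$ with covering numbers $\mathsf N(\epsilon)$, Dudley's inequality \citep[Theorem~8.1.6]{Vershynin} bounds its absolute value on $\mathcal T$ by
\[
\frac c{\sqrt N}\Bigl(\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon+\sqrt t\operatorname{diam}\mathcal T\Bigr)
\]
with probability at least $1-2e^{-t}$. Take
\[
\mathcal T=\{a\Phi(y)+D\Phi(y)v:\ y,v\in\R^d,\ \|y\|\le R,\ \|v\|\le1,\ |a|\le1\}.
\]
This is a Lipschitz image of a bounded subset of $\R^{2d+1}$, with constants independent of $d$. So the bound is at most $c(\kappa,R)\sqrt{(d+t)/N}$. It controls $\bfw(X_k)$ and the component of $\nabla\bfw(X_k)$ in $V_n$. The other component vanishes by Lemma~\ref{lem:product}, because $\bfw\in\cR_{V_n}$. \qed

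\subsection{Proof of Theorem~\ref{thm:main}(a)}

Choose $b_0$ with $x_0=\lambda b_0$, and let $\delta>0$. Apply Theorem~\ref{thm:limit}(a) with $t=\delta^2N/(n+1)^2$ and $N$ large. Outside an event of probability $e^{-t}$ we have $\err_k\le\delta\beta(\|X_k\|)$ for all $k\le n$. We show by induction that
\[
UX_k\to x_k,\qquad\rf(X_k)\to F(x_k),\qquad U\nabla\rf(X_k)\to\nabla F(x_k)\qquad(\delta\to0),
\]
uniformly in $N$ and over the outcomes that satisfy these error bounds.

We have $UX_0=x_0$. If the claim holds before time $k\ge1$, then $\Info_{k-1}\to\liminfo_{k-1}$, because $U$ preserves inner products. So the prefactors converge, and
\[
UX_k=h^{(x)}_kx_0+\sum_{l<k}h^{(g)}_{k,l}\,U\nabla\rf(X_l)\to x_k.
\]
Both $UX_k$ and $x_k$ lie in $H_k$, the latter by \eqref{eq:span}. There $F$ and $\nabla F$ are continuous by Lemma~\ref{lem:regular}, and the bound on $\err_k$ gives the other two limits. Hence some $\delta>0$, independent of $N$, forces $\|\Info_n-\liminfo_n\|_\infty\le\epsilon$. \qed

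\subsection{Proof of Theorem~\ref{thm:main}(b)}

In this subsection all constants, including those in $\bigO(\cdot)$, depend only on $\mu,\kappa,L,R$. For the run on $F$ in the Gaussian realization we write
\[
\limf_k=F(x_k),\qquad g_k=\nabla F(x_k),\qquad z_k=J\Psi(x_k),\qquad\Sigma=(\kappa_3(x_k,x_l))_{k,l\le n}.
\]
The norms of $g_k$ and $z_k$ are bounded by a constant. The hypothesis gives $N\ge K^{2n+2}t$, and in particular $N\ge4n+4$.

\subsubsection{The structure of the limiting run}

\begin{lemma}\label{lem:response}
There are a constant $K_0\ge L$ and numbers $r_{kl},b_{kl}$ with the following properties for $k\le n$. Define maps of sequences $\omega,y$ in $\R^N$ recursively by
\[
\Xi_k(\omega,y)=A_k\bigl((\omega_l)_{l\le k},(\limf_l,\Gamma_l(\omega,y))_{l<k}\bigr),\qquad
\Gamma_k(\omega,y)=y_k+\sum_{l\le k}b_{kl}\,\Xi_l(\omega,y).
\]
Then $x_k=\Xi_k(\omega',z)$, $g_k=\Gamma_k(\omega',z)$ and $J^*x_k=\sum_{l<k}r_{kl}\Psi(x_l)$. Moreover $|r_{kl}|$, $|b_{kl}|$ and the Lipschitz constants of $\Xi_k,\Gamma_k$ in $\omega_l$ and in $y_l$ are at most $K_0^{k-l+1}$.
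\end{lemma}

\begin{proof}
Suppose that the numbers with first index below $k$ have been constructed. Then $\Xi_k$ is a Lipschitz map that does not involve $y_k,y_{k+1},\dots$, and $x_k=\Xi_k(\omega',z)$. If $\Xi_k$ is smooth, Gaussian integration by parts gives for all $\psi\in\cK$
\[
\ip{J\psi}{x_k}=\sum_{l<k}r_{kl}\ip{\psi}{\Psi(x_l)},\qquad r_{kl}=\tfrac1N\E\bigl[\tr\partial_{y_l}\Xi_k(\omega',z)\bigr].
\]
Here $|r_{kl}|$ is at most the Lipschitz constant of $\Xi_k$ in $y_l$. In general we mollify $\Xi_k$ and pass to a limit point of these bounded coefficients. Now \eqref{eq:grad} gives $g_k=\Gamma_k(\omega',z)$ with
\[
b_{kl}=r_{kl}\,\kappa_{33}(x_k,x_l)\quad(l<k),\qquad b_{kk}=\mu'(x_k)+\sum_{l<k}r_{kl}\,\kappa_{13}(x_k,x_l).
\]

The last sum is bounded by a constant, even if the $r_{kl}$ are large. Indeed, view $\rho=J^*x_k$ as a function on $H$ and take a unit vector $w\perp x_0,\dots,x_k$. The sum is the derivative of $s\mapsto\ip{w}{\nabla\rho(x_k+sw)}$ at zero. Since $\|\rho\|\le R$, the gradient $\nabla\rho=D\Psi(\cdot)^*\rho$ has a bounded Lipschitz constant near $x_k$.

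By induction, $\Xi_k$ and $\Gamma_k$ thus have Lipschitz constants at most $a_{k-l}$ and $a'_{k-l}$ in the arguments with index $l$, where
\[
a_m=L^{m+1}+\sum_{i<m}L^{m-i+1}a'_i,\qquad a'_m=\mathbf 1_{m=0}+ca_m+c\sum_{i\le m}a_{m-i}a_i.
\]
The series $a(s)=\sum_ma_ms^m$ is the unique formal solution of
\[
(1-Ls)\,a=L+L^2s\,(1+ca+ca^2).
\]
By the implicit function theorem this equation has an analytic solution near $(s,a)=(0,L)$. So $a_m$ and $a'_m$ grow at most exponentially.
\end{proof}

\subsubsection{A typical event}

We use the objects of Section~\ref{sec:prooflimit}. Let $\vartheta_0,\dots,\vartheta_{2n+1}\sim\normal(0,\id/N)$ be independent of each other and of everything else. Put $\xi_k=\zeta_k+P_{V_k}\vartheta_k$ if $k\le n$ and $e_k\ne0$, and $\xi_k=\vartheta_k$ otherwise. Given the past, each $\xi_k$ has law $\normal(0,\id/N)$. So the columns of $\xi=(\xi_0,\dots,\xi_{2n+1})$ are independent, and they are independent of the seeds $\omega$. Define
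\[
\tilde J\psi=\sum_{k\le n}\ip{e_k}\psi\xi_k,\qquad Z_k=\tilde J\Psi(X_k),\qquad\rho_k=\tilde J^*X_k.
\]

Let $\mathcal B$ be the set of matrices $B\in\R^{(n+1)\times(2n+2)}$ with $BB^T=\Sigma$. For $B\in\mathcal B$ put
\[
z^B_k=\sum_jB_{kj}\xi_j,\qquad x^B_k=\Xi_k(\omega,z^B),\qquad g^B_k=\Gamma_k(\omega,z^B).
\]
For fixed $B$, these random vectors have the same joint law as $(z_k,x_k,g_k)_{k\le n}$.

\begin{lemma}\label{lem:typical}
There is a constant $K_1$ such that, with $\delta=K_1^{n+1}\sqrt{t/N}$ and $K$ large enough, the following hold with probability at least $1-e^{-t}$.
\begin{enumerate}[label=(T\arabic*)]
\item For all $k\le n$ with $\|X_k\|\le R+1$,
\begin{align*}
|\rf(X_k)-\mu(X_k)-\ip{\rho_k}{\Psi(X_k)}|&\le\delta,\\
\|\nabla\rf(X_k)-\mu'(X_k)X_k-Z_k-D\Psi(X_k)^*\rho_k\|&\le\delta.
\end{align*}
\item We have $\|\xi^T\xi-\id\|\le\delta$, and $\|\xi^T(x_k^B-\sum_{l<k}r_{kl}z_l^B)\|\le\delta$ for all $B\in\mathcal B$ and $k\le n$.
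\item For every $B\in\mathcal B$ there is an isometry $T\colon\R^N\to H$ with $\|Tx^B_k-x_k\|+\|Tg^B_k-g_k\|\le\delta$ for all $k\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
As before, a failure probability $ce^{-t}$ suffices. By \eqref{eq:s} and Gaussian concentration,
\[
\|\tilde J-J_N\|\le\sum_{k\le n}\bigl(|s_k|+\|P_{V_k}\vartheta_k\|\bigr)\le c(n+1)\sqrt{(n+t)/N}.
\]
So (T1) follows from Theorem~\ref{thm:limit}(b) and \eqref{eq:pullback}.

Let $Y^B$ be the matrix with the $4n+4$ columns $x_k^B,g_k^B,\xi_j$, and let $v$ be a unit vector. We have $\|B\|^2\le\tr\Sigma\le c(n+1)$. By Lemma~\ref{lem:response}, $\|Y^Bv\|$ is therefore a $c^{n+1}$-Lipschitz function of $(\omega,\xi)$. Gaussian concentration and the Poincaré inequality show, for $s\ge1$, that
\begin{equation}\label{eq:conc}
\Bigl|\|Y^Bv\|-\bigl(\E\|Y^Bv\|^2\bigr)^{1/2}\Bigr|\le c^{n+1}\sqrt{s/N}
\end{equation}
with probability at least $1-2e^{-s}$.

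The second term in \eqref{eq:conc} is $c^{n+1}$-Lipschitz in $(B,v)$. So is the first, provided that $\omega_0,\dots,\omega_n$ and all $\xi_j$ have norm at most two. This fails with probability at most $(3n+3)e^{-N/2}\le e^{-t}$. The pairs $(B,v)$ have an $N^{-1/2}$-net of size $\exp(c(n+1)^2\log N)$, and $t\ge\log N$. A union bound with $s=c(n+1)^2t$ thus bounds the left side of \eqref{eq:conc} by $c^{n+1}\sqrt{t/N}$ for all $(B,v)$ simultaneously.

Lemma~\ref{lem:isometry}, applied to the columns $x^B_k,g^B_k$, now gives (T3). By polarization, all inner products of columns of $Y^B$ are within $c^{n+1}\sqrt{t/N}$ of their means. This gives (T2) once we know that
\[
\E\Bigl\langle\xi_j,\,x_k^B-\sum_{l<k}r_{kl}z^B_l\Bigr\rangle=0.
\]
To see this, write $\xi_j$ as a linear combination of $z^B_0,\dots,z^B_n$ plus a centered vector independent of $(\omega,z^B)$. The second part contributes nothing. Neither does the first, because $J^*(x_k-\sum_lr_{kl}z_l)=0$.
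\end{proof}

\subsubsection{The induction}

From now on we argue deterministically on the event of Lemma~\ref{lem:typical}. Put $\epsilon_k=\Lambda^{k+1}\delta$, where $\Lambda\ge2K_0^2$ is chosen last. Taking $K\ge\Lambda K_1$ ensures $\epsilon_n\le1$, and then $\|\xi\|\le2$. We repeatedly use
\begin{equation}\label{eq:geometric}
\sum_{j<l}K_0^{l-j+1}\epsilon_j\le\frac{K_0^2}{\Lambda-K_0}\,\epsilon_l\le\epsilon_l.
\end{equation}
The constants $c_1,c_2$ below and those in $\bigO(\cdot)$ do not depend on $\Lambda$. We may thus assume $\max(c_1,c_2)K_0^2/(\Lambda-K_0)\le\frac14$. We prove two claims for $k\le n$.
\begin{enumerate}[label=(Ind-\Roman*),leftmargin=*]
\item There is an isometry $T\colon\R^N\to H$ with $\|TX_l-x_l\|\le\epsilon_l$ for all $l\le k$.
\item For all $l<k$, $\ |\rf(X_l)-\limf_l|+\|\nabla\rf(X_l)-\Gamma_l(\omega,Z)\|\le c_2\epsilon_l$.
\end{enumerate}
For $k=0$ the second claim is empty. The first follows from (T3), since $X_0=x_0^B$ for every $B$. Now assume both claims for $k$. In particular $\|X_l\|\le R+1$ for $l\le k$.

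\paragraph*{Step 1: Choosing the coupling.}
For $l\le k$, the vectors $T_*\Psi(X_l)=\Psi(TX_l)$ and $\Psi(x_l)$ differ by $\bigO(\epsilon_l)$. The span of all $T_*e_j$ and $\Psi(x_j)$, $j\le n$, has dimension at most $2n+2$. Map it to $\R^{2n+2}$ by an isometry $\pi$ that sends each non-zero $T_*e_j$ to the standard basis vector with index $j$. Let $B$ have the rows $\pi\Psi(x_l)$, $l\le n$. Then $B\in\mathcal B$, and
\begin{equation}\label{eq:Z}
\|Z_l-z^B_l\|=\bigl\|\xi\,\pi\bigl(T_*\Psi(X_l)-\Psi(x_l)\bigr)\bigr\|\le c_1\epsilon_l\qquad(l\le k).
\end{equation}
We combine \eqref{eq:geometric} first with (Ind-II) and the Lipschitz property of $A_l$, and then with \eqref{eq:Z} and Lemma~\ref{lem:response}. This gives
\begin{align}
\|X_l-\Xi_l(\omega,Z)\|&\le\epsilon_l/4\qquad(l\le k),\label{eq:X1}\\
\|\Xi_l(\omega,Z)-x^B_l\|&\le\epsilon_l/4\qquad(l\le\min(k+1,n)).\label{eq:X2}
\end{align}

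\paragraph*{Step 2: The new value and gradient.}
Write $\approx$ for equality up to $\bigO(\epsilon_k)$. We use in turn \eqref{eq:X1}--\eqref{eq:X2}, the second part of (T2), \eqref{eq:Z}, and the first part of (T2). Summing the errors with \eqref{eq:geometric}, we get
\[
\rho_k\approx\tilde J^*x^B_k\approx\sum_{l<k}r_{kl}\tilde J^*z^B_l\approx\sum_{l<k}r_{kl}\tilde J^*Z_l\approx\sum_{l<k}r_{kl}\Psi(X_l)=:\hat\rho.
\]
By (Ind-I) and \eqref{eq:geometric} we also have $T_*\hat\rho\approx J^*x_k$, and $\|J^*x_k\|\le R$. So (T1) gives
\[
\rf(X_k)\approx\mu(TX_k)+\ip{T_*\hat\rho}{\Psi(TX_k)}\approx\mu(x_k)+\ip{J^*x_k}{\Psi(x_k)}=\limf_k.
\]
For the gradient, the explicit form of the sum in \eqref{eq:grad} shows that $TD\Psi(X_k)^*\hat\rho=D\Psi(TX_k)^*T_*\hat\rho$. Hence (T1), the Lipschitz continuity of $D\Psi$ and \eqref{eq:grad2} give
\begin{align*}
T\bigl(\nabla\rf(X_k)-Z_k\bigr)&\approx\mu'(x_k)x_k+D\Psi(x_k)^*J^*x_k\\
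&=g_k-z_k=\sum_{l\le k}b_{kl}x_l\approx T\sum_{l\le k}b_{kl}\,\Xi_l(\omega,Z).
\end{align*}
The last step uses (Ind-I), \eqref{eq:X1}, \eqref{eq:geometric} and $|b_{kk}|\le K_0$. Since $T$ is an isometry, $\nabla\rf(X_k)\approx\Gamma_k(\omega,Z)$. No constant in this step involves $c_2$. So these estimates define $c_2$, and they prove the bound in (Ind-II) for $l=k$.

\paragraph*{Step 3: The new isometry.}
If $k<n$, Step 2 extends \eqref{eq:X1} to $l=k+1$. Thus $\|X_l-x_l^B\|\le\epsilon_l/2$ for all $l\le k+1$. Since $\delta\le\epsilon_l/2$, the isometry that (T3) provides for $B$ satisfies (Ind-I) for $k+1$. This closes the induction.

Finally, carry out Steps 1 and 2 for $k=n$, and let $T$ be the isometry from (T3) for the resulting $B$. By \eqref{eq:Z} and \eqref{eq:geometric} we have $\|\Gamma_l(\omega,Z)-g^B_l\|=\bigO(\epsilon_l)$. Therefore
\[
|\rf(X_l)-\limf_l|+\|TX_l-x_l\|+\|T\nabla\rf(X_l)-g_l\|=\bigO(\epsilon_n)\qquad(l\le n).
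\]
As $x_l$ and $g_l$ are bounded, $\|\Info_n-\liminfo^N_n\|_\infty\le c(\Lambda K_1)^{n+1}\sqrt{t/N}$. The theorem follows for $K$ large enough. \qed

\section{Discussion and Outlook}\label{sec:outlook}

Isotropy and Gaussianity remain essential to our argument. Three further restrictions may be removable.

\begin{enumerate}[label=A\arabic*.]
\item \textbf{Smoothness.} Theorem~\ref{thm:main}(b) needs a smoother kernel than part (a). It also needs Lipschitz updates, which excludes $\varepsilon_0=0$ in Example~\ref{ex:adam}. The factor $\sqrt{\log N}$ in the rate comes from the net over $\mathcal B$, and we do not know whether it is necessary.

\item \textbf{Long runs of particular optimizers.} No general theorem can pass the order $\log N$, but stable optimizers may. By Theorem~\ref{thm:limit}, a gradient span algorithm in a ball performs a slightly perturbed run on $F$ for $o(N)$ steps. Predictability over this horizon therefore follows whenever its run on $F$ is stable under such perturbations, which is a deterministic property.

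\item \textbf{Noise.} Our gradient noise is generated by Gaussian seeds that are independent of the cost. Minibatches drawn repeatedly from one data set are not of this form.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Bayati and Montanari(2011)]{BM}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Ben~Arous et~al.(2006)]{BDG}
G.~Ben~Arous, A.~Dembo, and A.~Guionnet. Cugliandolo--Kurchan equations for dynamics of spin-glasses. \emph{Probab. Theory Related Fields}, 136, 2006.

\bibitem[Benning and Döring(2026)]{BD}
F.~Benning and L.~Döring. Gradient span algorithms make predictable progress in high dimension. \emph{J. Mach. Learn. Res.}, 27, 2026. arXiv:2410.09973.

\bibitem[Berthier et~al.(2020)]{BMN}
R.~Berthier, A.~Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 9, 2020.

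\bibitem[Bhatia(1997)]{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Bolthausen(2014)]{Bolthausen}
E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

\bibitem[Bosch(2026)]{Bosch}
D.~Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275, 2026.

\bibitem[Celentano et~al.(2025)]{CCPV}
M.~Celentano, C.~Cheng, A.~Pananjady, and K.~A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

\bibitem[Cugliandolo and Kurchan(1993)]{CK}
L.~F. Cugliandolo and J.~Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. \emph{Phys. Rev. Lett.}, 71, 1993.

\bibitem[El~Alaoui et~al.(2021)]{AMS}
A.~El~Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.

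\bibitem[Gupta et~al.(2018)]{GKS}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. In \emph{ICML}, 2018.

\bibitem[Huang and Sellke(2021)]{HS}
B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

\bibitem[Kingma and Ba(2015)]{KB}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li and Wei(2022)]{LW}
G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

\bibitem[Reeves(2025)]{Reeves}
G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.

\bibitem[Steinwart and Christmann(2008)]{SC}
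I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Subag(2021)]{Subag}
E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem[Trotter(1984)]{Trotter}
H.~F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö. \emph{Adv. Math.}, 54, 1984.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Voiculescu et~al.(1992)]{VDN}
D.~Voiculescu, K.~Dykema, and A.~Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.

\bibitem[Yang and Littwin(2023)]{YL}
G.~Yang and E.~Littwin. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

\end{thebibliography}

\appendix

\section{Adam and Shampoo are Lipschitz algorithms}

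\begin{lemma}\label{lem:lipschitz}
In Example~\ref{ex:adam}, the step $d_k$ is bounded and is Lipschitz in each $G_l$, with constants independent of $k,l,N$. Both methods are $L$-Lipschitz algorithms for some $L$ independent of $N$.
\end{lemma}

\begin{proof}
The second claim follows from the first, because an argument with index $l$ enters $x_k$ through at most $k-l+1$ steps.

\emph{Adam.} An entry of $\sqrt Nd_k$ has the form $m/(v+\varepsilon_0)$, where $m$ and $v\ge0$ are $1$-Lipschitz in the corresponding entry of each $\bar G_l$. We have $\alpha^{(1)}_{kl}\le\beta_1^{k-l}$ and $\alpha^{(2)}_{kl}\ge(1-\beta_2)\beta_2^{k-l}$. The Cauchy--Schwarz inequality thus gives $|m|\le Mv$ with $M^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$. So the entry is bounded by $M$ and is $(1+M)/\varepsilon_0$-Lipschitz.

\emph{Shampoo.} Write $\sqrt p\,d_k=Y=S^{-1/4}\bar G_k\tilde S^{-1/4}$. The singular value decomposition gives $\bar G_k=(\bar G_k\bar G_k^T)^{1/4}O(\bar G_k^T\bar G_k)^{1/4}$ with a partial isometry $O$. The square root is operator monotone, so $(\bar G_k\bar G_k^T)^{1/2}\preceq S^{1/2}$, and likewise for $\tilde S$. Hence $\|Y\|_{\mathrm{op}}\le1$ and $\|d_k\|_F\le1$.

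We have $S=MM^T$ with $M=(\bar G_0,\dots,\bar G_k,\sqrt{\varepsilon_0}\id)$. In an eigenbasis of $S$, write $M=\operatorname{diag}(s_i)W$, where $W$ has orthonormal rows and $s_i\ge\sqrt{\varepsilon_0}$. For a variation $\mathrm dM$ put $E=(\mathrm dM)W^T$. Then $(\mathrm dS)_{ij}=s_jE_{ij}+s_iE_{ji}$. The divided difference formula for the derivative of a matrix function gives
\[
\bigl|(\mathrm d(S^{-1/4})S^{1/4})_{ij}\bigr|
=\frac{|s_jE_{ij}+s_iE_{ji}|}{\sqrt{s_i}(\sqrt{s_i}+\sqrt{s_j})(s_i+s_j)}
\le\frac{|E_{ij}|+|E_{ji}|}{2\sqrt{\varepsilon_0}}.
\]
So the left factor contributes $\mathrm d(S^{-1/4})S^{1/4}Y$ to $\mathrm dY$, of Frobenius norm at most $\|\mathrm dM\|_F/\sqrt{\varepsilon_0}$. The same bound holds for the right factor by symmetry, and directly for the middle one. Thus $d_k$ is $3/\sqrt{\varepsilon_0}$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:converge}
Under Assumption~\ref{ass:strong}, the vector $\liminfo^N_n$ does not depend on $N$ for Adam. For Shampoo it converges as $N\to\infty$.
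\end{lemma}

\begin{proof}
By Lemma~\ref{lem:response}, $J^*x_l$ lies in the span of $\Psi(x_0),\dots,\Psi(x_{l-1})$. It therefore equals $\sum_{i<l}r_i\Psi(x_i)$ exactly when
\begin{equation}\label{eq:normal}
\sum_{i<l}\Sigma_{ji}r_i=\ip{z_j}{x_l}\qquad(j<l).
\end{equation}

\emph{Adam.} We claim that the $N$ coordinates of $\sqrt N(\omega',x_l,z_l,g_l)_{l\le k}$ are independent and identically distributed, with a law that does not depend on $N$. Given this for $k-1$, it extends to $x_k$ because the update is entrywise. Then the covariance of $z_0,\dots,z_k$, after scaling, and the system \eqref{eq:normal} for $l=k$ do not depend on $N$. So the claim extends to $z_k$, and to $g_k$ by \eqref{eq:grad}. This settles all inner products and also $\limf_k=\mu(x_k)+\ip{x_k}{z_k}$.

\emph{Shampoo.} We show by induction on $k$ that the Gram matrix of $x_0,\dots,x_k$ converges. This is clear for $k=0$. Assume it for $k$. Then $\Sigma^N=(\kappa_3(x_i,x_j))_{i,j\le k}$ converges, and so does its square root. By polar decomposition,
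\[
z_l=\sum_{j\le k}\bigl(\sqrt{\Sigma^N}\bigr)_{lj}\,\xi'_j\qquad(l\le k),
\]
where the $\xi'_j$ are independent $\normal(0,\id/N)$ matrices, independent of $\omega'$.

A \emph{word} is a product $p^{-1/2}Y_1Y_2^TY_3\cdots Y_{2m+1}$ with factors from $\sqrt p\,\omega'_j$ and $\sqrt p\,\xi'_j$. Call a sequence of elements of $H$, indexed by $N$, \emph{tame} if for every $\epsilon>0$ it is eventually within $\epsilon$ of a fixed linear combination of words. Inner products of words converge by Wick's formula, since $p/q$ converges. Hence so do inner products of tame sequences.

A Shampoo step preserves tameness. By Lemma~\ref{lem:lipschitz} it suffices to check this when the $G_l$ are fixed combinations of words. The operator norms of the $\bar G_l$ are then bounded by a constant with probability tending to one, and they have bounded moments of all orders. It remains to approximate $s\mapsto(\varepsilon_0+s)^{-1/4}$ by a polynomial on a compact interval.

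Now $x_0$ and $z_0,\dots,z_k$ are tame. Let $l\le k$, and suppose that $x_0,\dots,x_l$ and $g_0,\dots,g_{l-1}$ are tame. The right side of \eqref{eq:normal} converges, and Lemma~\ref{lem:response} provides solutions $r^N$ that are bounded in $N$. For any limit point $r$ of these, $\sum_{i<l}\Sigma^N_{ji}(r^N_i-r_i)\to0$ for $j<l$ along the whole sequence. Hence
\[
\Bigl\|J^*x_l-\sum_{i<l}r_i\Psi(x_i)\Bigr\|\to0.
\]
Since $D\Psi$ is bounded on balls, using $r$ in \eqref{eq:grad} changes $g_l$ by $o(1)$. All coefficients then converge. So $g_l$ is tame, and therefore $x_{l+1}$ is tame. We conclude that $x_0,\dots,x_{k+1}$ and $g_0,\dots,g_k$ are tame. This closes the induction and shows that $\liminfo^N_k$ converges.
\end{proof}

\section{The infimum of the limit function}

\begin{proposition}\label{prop:inf}
In the stationary case $\inf F=\limf_*$. The infimum is approached along iterates of gradient span algorithms with constant prefactors, started at any $x_0\in H_0$.
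\end{proposition}

\begin{proof}
By \citet{Schoenberg}, $C$ is the Laplace transform of a finite measure on $[0,\infty)$. We may assume that $C$ is not constant. Then $\phi=-C'$ and $C''$ are positive and decrease to zero, and $\kappa_3(x,y)=\phi(\|x-y\|^2/2)$.

Let $y\in H$, $t\ge0$, and let $(w_i)$ be any orthonormal sequence. The functions $\Psi(y+\sqrt t\,w_i)$ are bounded in $\cK$. They converge pointwise, hence weakly, to
\[
\psi_{y,t}=\phi\bigl(\tfrac12(\|\cdot-y\|^2+t)\bigr),\qquad\text{and}\qquad
\|\psi_{y,t}\|^2=\lim_i\psi_{y,t}(y+\sqrt t\,w_i)=\phi(t).
\]
Choosing $w_i\in H_0$ shows that $\psi_{y,t}\in\cK_m$ whenever $y\in H_m$.

\emph{Lower bound.} For $x\in H$ put $y_m=P_{H_m}x$, $t_m=\|x-y_m\|^2$ and $\psi_m=\psi_{y_m,t_m}$. Put also $t_{-1}=\infty$ and $\psi_{-1}=0$. The functions $\Psi(x)$ and $\psi_m$ agree on $H_m$, so $P_{\cK_m}\Psi(x)=\psi_m$. By \eqref{eq:shift},
\begin{equation}\label{eq:layers}
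F(x)-\mu=\sum_{m\ge0}\ip{y_{m+1}-y_m}{J(\psi_m-\psi_{m-1})}
\ge-\sum_{m\ge0}\sqrt{(t_m-t_{m+1})(\phi(t_m)-\phi(t_{m-1}))}.
\end{equation}
Let $a_m=\int_{t_{m+1}}^{t_m}\sqrt{C''}$ for $m\ge-1$. As $C''$ decreases,
\[
\phi(t_m)-\phi(t_{m-1})\le\sqrt{C''(t_m)}\,a_{m-1},\qquad(t_m-t_{m+1})\sqrt{C''(t_m)}\le a_m.
\]
The $m$-th root in \eqref{eq:layers} is thus at most $(a_{m-1}+a_m)/2$. Summing gives $F(x)\ge\limf_*$.

\emph{Reachable points.} By \eqref{eq:span}, the runs of gradient span algorithms with constant prefactors are exactly the sequences with $x_k\in\Span\{x_0,J\Psi(x_l):l<k\}$. Two such runs can be concatenated. So the set of all their iterates is a linear space that $J\Psi$ maps into itself, and the same holds for its closure $G$.

The space $G$ contains the line through $J\Psi(0)\ne0$. Far apart points on this line have almost orthogonal images under $J\Psi$, so $G$ is infinite dimensional. Choosing $w_i\in G$ above shows that $J\psi_{y,t}\in G$ for all $y\in G$, because $G$ is weakly closed.

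\emph{Upper bound.} Fix $h>0$ and an integer $M\ge2$, and let $t_m=(M-m)h$. Put $y_0=0$, $\psi_{-1}=0$, $\psi_m=\psi_{y_m,t_m}$ and
\[
y_{m+1}=y_m-\sqrt h\,\frac{J(\psi_m-\psi_{m-1})}{\|\psi_m-\psi_{m-1}\|}\qquad(0\le m<M).
\]
The denominators are positive because $\|\psi_m\|$ increases strictly. If $y_{m-1}\in H_{m-1}$ and $y_m-y_{m-1}\in H_m\ominus H_{m-1}$, then $\psi_m$ and $\psi_{m-1}$ agree on $H_{m-1}$. In that case $\psi_m-\psi_{m-1}\in\cK_m\ominus\cK_{m-1}$. Induction with \eqref{eq:shift} therefore gives $y_{m+1}-y_m\in H_{m+1}\ominus H_m$ for all $m<M$.

So $x=y_M$ lies in $G$, its projections are the $y_m$, and equality holds in \eqref{eq:layers}. Dropping the term $m=0$, we find
\[
F(y_M)\le\mu-h\sum_{m=1}^{M-1}\sqrt{C''(t_{m-1})}\le\mu-\int_{2h}^{(M+1)h}\sqrt{C''(r)}\,dr.
\]
Let $M\to\infty$ and then $h\to0$, and use the continuity of $F$.
\end{proof}

\section{Technical results}

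\begin{lemma}\label{lem:isometry}
Let $d\le N$, and let $A\colon\R^d\to\R^N$ and $A'\colon\R^d\to H$ be linear with $\bigl|\|Av\|-\|A'v\|\bigr|\le\delta\|v\|$ for all $v$ and some $\delta>0$. Then there is an isometry $T\colon\R^N\to H$ with $\|TA-A'\|\le5d\delta$.
\end{lemma}

\begin{proof}
Write $A=OP$ and $A'=O'Q$, with isometries $O,O'$ on $\R^d$ and positive semidefinite $P,Q$. Work in an orthonormal eigenbasis $v_i$ of $P$, with eigenvalues $p_i$. For $v=v_i\pm v_j$, including the case $i=j$, the hypothesis gives $|v^T(Q^2-P^2)v|\le4\delta(p_i+p_j+\delta)$. By polarization, the symmetric matrix
\[
E_{ij}=\frac{(Q^2-P^2)_{ij}}{p_i+p_j+\delta}
\]
has entries bounded by $2\delta$, so $\|E\|\le2d\delta$. Moreover $(P+E)^2-Q^2=E^2-\delta E$ has norm at most $6d^2\delta^2$.

Positive semidefinite matrices satisfy $\|\sqrt M-\sqrt{M'}\|\le\|M-M'\|^{1/2}$ \citep[Theorem~X.1.1]{Bhatia}. Hence $\bigl\||P+E|-Q\bigr\|\le3d\delta$. Write $|P+E|=S(P+E)$ with $S$ orthogonal. Then $\|SP-Q\|\le5d\delta$. Define $T$ as $O'SO^*$ on the range of $O$, and extend it isometrically to $\R^N$.
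\end{proof}

\end{document}
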